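# Mixed-variables programming problems which become convex by partitioning

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper is concerned with the convexity of mixed-variables programming problems

$$\max\{c^Tx+f(y)\mid Ax+F(y)\le b,\ x\ge 0,\ y\in S\}. \tag{1.1}$$

Here $x\in R_p$, the set $S\subset R_q$ is compact and convex with interior points, and $f$ and $F$ are twice continuously differentiable near $S$. The partitioning theorem of Benders [4] eliminates $x$. What remains is to maximize a scalar $x_0$ subject to $y\in S$ and to the constraints

$$u_0x_0+u^TF(y)-u_0f(y)\le u^Tb, \tag{1.2}$$

one for each extreme halfline of the cone $\{(u_0,u)\ge0\mid A^Tu\ge cu_0\}$. Benders observed that for a convex differentiable problem every step of his procedures is again a convex problem [4, Sect. 6(b)].

The constraints (1.2) can, however, all be convex although the rows of (1.1) are not. We then call the problem *convex after partitioning*. An example is a constraint $u^TF(y)\le0$ which is imposed for all $u$ in a polytope $\{u\ge0\mid Du=d\}$, is convex for each such $u$, and is rewritten by duality as $F(y)\le D^Tx$, $d^Tx\le0$.

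We ask whether Benders' observation has a converse. Is such a problem merely a convex differentiable problem, with no more constraints, written in unsuitable variables?

The answer depends on how much differentiability is demanded. Throughout, a reformulation may use additional variables, must treat the right-hand side as a variable, and must satisfy Slater's condition. Call the problem *regular* if each constraint (1.2) is either linear or has a positive definite Hessian in $y$ on $S$.

1. Every regular problem has a convex reformulation with the same matrix and the same number of inequalities, in which all functions have Lipschitz continuous gradients (Theorem 4.1). The number of additional variables is finite, but we do not bound it.
2. For quadratic $f$ and $F$, we determine exactly the least number of non-linear constraints in an infinitely differentiable convex reformulation (Theorem 5.1). There is a regular problem with $q=2$ and $2n+1$ rows for which this number is $2^n$ (Theorem 6.1).
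3. Regularity cannot be omitted. A variant of this problem needs $2^n$ non-linear constraints in every differentiable convex reformulation (Theorem 6.1).

The study of the size of reformulations goes back to Yannakakis [18] in the linear case, and to Gouveia, Parrilo and Thomas [9] for general cones. The closest earlier result is that of Fawzi [7]: the positive semidefinite matrices of order three have no formulation by finitely many second-order cones. Averkov [2] extended this to larger matrices, and Saunderson [15] to cones without long chains of faces, smooth cones among them. Fawzi and Parrilo [8] gave an exponential lower bound for second-order cone formulations of the cut polytope, and Kiselman [11] studied the loss of smoothness under projection. We know of no earlier case in which the number of constraints depends on their degree of smoothness.

The idea behind the positive result is to let the additional variables follow $y$ along a very rough surface, built from series of Weierstrass type. On such a surface the second-order obstruction to convexity disappears. For infinitely differentiable constraints Sard's theorem restores it. The contrast recalls Nash's theorem on isometric imbeddings [13], although the methods differ.

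## 2 Preliminaries

For the facts from convex analysis used below we refer to Rockafellar [14]. The Euclidean norm is written $|\cdot|$, the unit sphere of $R_q$ is $\Sigma$, and $P[h]$ stands for $h^TPh$. The $i$-th row of $A$ is $A_i$.

The inequality $x_0-c^Tx-f(y)\le0$, the rows of (1.1) and the sign constraints together form a system

$$Ax+F(y)\le b,\qquad y\in S, \tag{2.1}$$

in which $x$ is unrestricted and $-x_0$ is a component of the right-hand side. From now on $A$, $F$ and $b$ refer to (2.1), and $A$ may be any $(m,p)$ matrix. Benders' cone becomes

$$C=\{u\mid A^Tu=0,\ u\ge0\}, \tag{2.2}$$

and we let $u^1,\dots,u^H$ generate its extreme halflines. By the theorem of Farkas, the pairs $(y,b)$ for which (2.1) has a solution $x$ form the set

$$G=\{(y,b)\mid y\in S,\ u^TF(y)\le u^Tb\ \text{ for all }u\in C\}. \tag{2.3}$$

We use the following terms.

(a) The system is *convex after partitioning* if $u^TF$ is convex on $S$ for every $u\in C$.

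(b) It is *regular* if each of these functions is either affine on $S$ or has a positive definite Hessian throughout $S$. In both (a) and (b) it suffices to test $u^1,\dots,u^H$.

(c) A *convex formulation* of $G$ consists of finitely many real-valued convex functions $g_i$ of $z=(y,b,w)$, where $w$ has any finite dimension, such that

$$G=\{(y,b)\mid y\in S,\ \text{and there is a } w \text{ with } g_i(y,b,w)\le0\text{ for all }i\}. \tag{2.4}$$

We require Slater's condition: at some solution of the inequalities $g_i\le0$, all non-affine $g_i$ are negative.

Differentiability and Slater's condition are what make the number of constraints meaningful. Without the first, all constraints could be replaced by their maximum. Without the second, they could be replaced by the sum of the squares of their positive parts.

We shall twice use the standard fact that the solution of least norm of $Ax\ge\beta$ is a continuous function of $\beta$, on the set where solutions exist.

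Given a convex formulation, fix for each $y\in S$ a solution $z(y)=(y,F(y),w(y))$ of its inequalities. The following lemma is a form of the factorization of slacks in [18] and [9].

**Lemma 2.1.** Let (2.1) be convex after partitioning, let $t$ be interior to $S$, and let $u\in C$. There are numbers $\lambda_i\ge0$ and affine functions $T_i\le g_i$, with $T_i(z(t))=g_i(z(t))$ and $\lambda_ig_i(z(t))=0$, such that identically in $z$

$$u^T\bigl(b-F(t)-F'(t)(y-t)\bigr)=-\sum_i\lambda_iT_i(z). \tag{2.5}$$

If $g_i$ is differentiable, $T_i$ is its tangent function at $z(t)$ and does not depend on $u$.

*Proof.* By (2.3) and the convexity of $u^TF$, the left side is non-negative at all solutions $z$ with $y\in S$. It vanishes at $z(t)$. Hence $z(t)$ is a local, and therefore a global, minimum of this affine function subject to $g_i\le0$. The Kuhn–Tucker theorem [14, Theorems 28.2 and 28.3] gives multipliers and subgradients for which both sides of (2.5) have the same gradient. Both sides vanish at $z(t)$. ∎

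## 3 Substitutions in the linear variables

The simplest change of variables replaces $x$ by $x+g(y)$, and hence $F$ by $F+Ag$. We first show that this is seldom enough. The negative half of the next theorem is a consequence of a result of Aubrun, Lami, Palazuelos and Plávala [1].

**Theorem 3.1.** For given $A$ and $S$ the following are equivalent.

(1) Whenever (2.1) is convex after partitioning, some $g$ makes all components of $F+Ag$ convex on $S$.

(2) Either $q=1$, or $C$ is simplicial, i.e. $u^1,\dots,u^H$ are linearly independent.

*Proof.* If $q=1$, the system $F''(y)+Ax\ge0$ is solvable for each $y\in S$. Take its solution of least norm for $g''(y)$ and integrate twice.

Let $C$ be simplicial, and let $J$ be the union of the supports of its elements. For each $\alpha$ there is a row $i(\alpha)$ in which $u^\alpha$ is positive and the other generators vanish. Put $F^*_{i(\alpha)}=(u^\alpha)^TF/u^\alpha_{i(\alpha)}$, and $F_i^*=0$ in the remaining rows. Then $F^*-F$ is orthogonal to the span of $C$, which consists of all solutions of $A^Tu=0$ supported in $J$. So there is a twice continuously differentiable $g$ with $F+Ag=F^*$ in the rows of $J$. By the theorem of Farkas, some $x^0$ has $Ax^0\ge0$ and $A_ix^0\ge1$ outside $J$. Adding a large multiple of $|y|^2x^0$ to $g$ makes all rows convex.

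For the converse we use the main theorem of [1]. If neither of two pointed, closed, full-dimensional convex cones is simplicial, then some linear map of the first into the second is not a sum of maps $u\mapsto l(u)P$, with $l$ linear and non-negative on the first cone and $P$ in the second.

If (2) fails, this applies to $C$ in its span and to the positive semidefinite matrices of order $q$. Write the map as $u\mapsto\sum u_iQ_i$, and put $F_i(y)=Q_i[y]$. Suppose that all components of $F+Ag$ are convex. Smoothing them by convolution and taking Hessians at an interior point gives positive semidefinite $P_i$ with $\sum u_iQ_i=\sum u_iP_i$ on $C$. This is a sum of the excluded kind. ∎

## 4 A convexification theorem

We now allow additional variables. They will be the functions of $y$ which occur in certain kernels of finite rank.

A function on $S\times S$ is called an *admissible kernel* if it is a finite sum of products $a(t)\varphi(y)$, with $a$ Lipschitz continuous and $\varphi$ continuous. Write $h=t-y$. Let $\mathcal K$ be the set of functions $\kappa$ on $S\times S$ such that for every $\varepsilon>0$ some admissible kernel $k$ satisfies

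$$|\kappa(t,y)-k(t,y)|\le\varepsilon|h|^2\quad\text{on }S\times S. \tag{4.1}$$

This is a linear space. It is closed under approximation in the sense of (4.1), and under multiplication by polynomials in $(t,y)$.

A smooth kernel of order $|h|^2$ behaves near the diagonal like a quadratic form in $h$. The next two lemmas show that admissible kernels can imitate any continuous even function which is homogeneous of degree two. The device of letting widely separated frequencies share one coordinate is familiar from quasi-helices (Kahane [10]). The correction term in the first lemma is modelled on the iterated integrals of rough paths (Lyons [12]).

**Lemma 4.1.** Let

$$\psi(\xi)=\int_1^\infty(\cos r\xi-1)\,r^{-3}\,dr.$$

Then $\psi(v^Th)\in\mathcal K$ for every $v\in R_q$.

*Proof.* After replacing $t$ and $y$ by $v^Tt$ and $v^Ty$, we may suppose that $q=1$ and $v=1$. In this proof $i$ is the imaginary unit and all implied constants are absolute.

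Let $\Lambda\ge2$, $\omega_0\ge1$ and $\omega_j=\omega_0\Lambda^j$ for $j\ge0$. Put

$$\varphi(y)=\sum_j\omega_j^{-1/2}e^{-i\omega_jy},\qquad a(t)=\sum_l\omega_l^{-3/2}e^{i\omega_lt},$$

$$\tilde a(t)=\sum_{j\ne l}\Bigl(\frac{\omega_l}{\omega_j}\Bigr)^{1/2}\frac{e^{i(\omega_l-\omega_j)t}}{(\omega_l-\omega_j)^2}.$$

The function $\varphi$ is continuous. Since $|\omega_l-\omega_j|\ge\omega_l/2$, the series for $a$ and $\tilde a$ and for their first derivatives converge absolutely and uniformly. Writing $Ra=a(t)-a(y)-a'(y)(t-y)$, we see that the real part of

$$k=\varphi(y)\,Ra-R\tilde a$$

is an admissible kernel. It vanishes for $h=0$.

Let $E(\xi)=(e^{i\xi}-1-i\xi)/\xi^2$. Then $E(\xi)=O((1+|\xi|)^{-1})$ and $E'(\xi)=O((1+|\xi|)^{-2})$. Applied to $e^{i\omega t}$, the operator $R$ gives $e^{i\omega y}\omega^2h^2E(\omega h)$. Hence, for $h\ne0$,

$$\frac{k}{h^2}=\sum_jE(\omega_jh)+\sum_{j\ne l}\Bigl(\frac{\omega_l}{\omega_j}\Bigr)^{1/2}e^{i(\omega_l-\omega_j)y}\bigl[E(\omega_lh)-E((\omega_l-\omega_j)h)\bigr]. \tag{4.2}$$

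We estimate the second sum for a fixed value $d=|l-j|$, writing $\xi_j=\omega_j|h|$.

If $l=j+d$, the bracket is $O(\xi_j(1+\xi_l)^{-2})$ by the mean value theorem. The term is therefore $O(\Lambda^{-d/2}\xi_l(1+\xi_l)^{-2})$. The $\xi_l$ form a geometric sequence of ratio at least 2, so these terms add up to $O(\Lambda^{-d/2})$.

If $j=l+d$, the factor before the bracket has modulus $\Lambda^{-d/2}$. The bracket is $O(\min\{\xi_j,1,1/\xi_l\})$, because $\xi_j-\xi_l\ge\xi_l$. These minima add up to at most 2 over the indices with $\xi_j\le1$, and to at most 2 over those with $\xi_l\ge1$. At most $d$ indices remain. So these terms add up to $O(d\Lambda^{-d/2})$.

Summing over $d$, we find that the second sum in (4.2) is $O(\Lambda^{-1/2})$.

Now take an integer $M$ and put $\eta=(\log\Lambda)/M$. Add the real parts of the kernels belonging to $\omega_0=1,e^\eta,\dots,e^{(M-1)\eta}$, and multiply by $\eta$. The result is an admissible kernel equal to

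$$h^2\Bigl[\eta\sum_{n\ge0}\operatorname{Re}E(e^{n\eta}h)+O(\Lambda^{-1/2}\log\Lambda)\Bigr].$$

The first term in the bracket is a Riemann sum for

$$\int_0^\infty\operatorname{Re}E(e^sh)\,ds=\psi(h)/h^2.$$

Its error is at most $\eta$ times the total variation of $E$, which is finite. Choosing first $\Lambda$ and then $M$ large proves the lemma. ∎

**Lemma 4.2.** Let $\kappa(t,y,v)$ be continuous on $S\times S\times\Sigma$ and even in $v$. Then $|h|^2\kappa(t,y,h/|h|)$, defined as zero for $h=0$, belongs to $\mathcal K$.

*Proof.* The function $\kappa$ is a uniform limit of polynomials which are even in $v$. By the closure properties of $\mathcal K$, we may therefore suppose that $\kappa$ depends on $v$ only.

Let $\rho$ be a real even trigonometric polynomial on $R_q$ with $\rho(h)=O(|h|^4)$ at the origin. It is a linear combination of functions $\cos v^Th-1$. By Lemma 4.1, $\int_1^\infty\rho(rh)r^{-3}dr$ belongs to $\mathcal K$. So does $\int_0^1\rho(rh)r^{-3}dr$, which is an everywhere convergent power series in $h$. Their sum is $|h|^2\hat\rho(h/|h|)$, where

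$$\hat\rho(v)=\int_0^\infty\rho(rv)\,r^{-3}\,dr.$$

It remains to approximate $\kappa$ uniformly on $\Sigma$ by functions $\hat\rho$.

Take a continuous function $\chi$ supported in $[1,2]$ with $\int\chi(r)r^{-3}dr=1$. Put $\rho_0(h)=\chi(|h|)\kappa(h/|h|)$, so that $\hat\rho_0=\kappa$. Let $\rho_1$ be the periodic extension of $\rho_0$ from the cube $[-T,T]^q$, where $T>2$. Then $|\hat\rho_1-\kappa|\le T^{-2}\max|\rho_0|$.

The function $\sigma(h)=\sum_j(1-\cos(\pi h_j/T))$ vanishes only on the period lattice, and $\rho_1$ vanishes near that lattice. Hence $\rho_1/\sigma^2$ is continuous, even and periodic. Approximate it uniformly within $\varepsilon$ by an even trigonometric polynomial $\rho_2$, and put $\rho=\sigma^2\rho_2$. Then

$$|\hat\rho(v)-\hat\rho_1(v)|\le\varepsilon\int_0^\infty\sigma(rv)^2r^{-3}dr,$$

and the integral is bounded on $\Sigma$. Choose first $T$ large and then $\varepsilon$ small. ∎

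**Theorem 4.1.** (Convexification theorem). Let (2.1) be regular. Then there are an integer $N$, a continuous map $\Phi:S\to R_N$ and an $m$-component function $\tilde F$ on $R_{q+N}$ with the following properties.

(1) Every component of $\tilde F$ is convex and has a Lipschitz continuous gradient.

(2) $\tilde F(y,\Phi(y))=F(y)$ for all $y\in S$.

(3) For every $y\in S$ and every $b$, the system (2.1) has a solution $x$ if and only if

$$Ax+\tilde F(y,w)\le b \tag{4.3}$$

has a solution $(x,w)$. Thus (4.3) is a convex formulation of $G$ with $m$ constraints.

*Proof.* We first correct the Taylor remainders of $F$ so that they become non-negative row by row. Put

$$D(t,y)=F(y)-F(t)-F'(t)(y-t),$$

$$d_i(t,y,v)=\int_0^1(1-\theta)\,F_i''(t+\theta(y-t))[v]\,d\theta .$$

The components of $D$ are admissible kernels, and $D=|h|^2d(t,y,h/|h|)$. The function $d$ is continuous on $S\times S\times\Sigma$ and even in $v$.

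Let $I$ be the union of the supports of those $u\in C$ for which $u^TF$ is affine. A sum $u^0$ of such vectors has support $I$. For every generator we have $(u^\alpha)^Td\ge0$. If the support of $u^\alpha$ is not contained in $I$, regularity and compactness give a positive lower bound. By the theorem of Farkas there is therefore a $\mu>0$ such that the system

$$d_i+A_ix\ge0\quad(i\in I),\qquad d_i+A_ix\ge2\mu\quad(i\notin I) \tag{4.4}$$

is solvable for all $(t,y,v)$. Its solution of least norm $x(t,y,v)$ is continuous and even in $v$. Multiplication by $u^0$ shows that the rows in $I$ hold with equality. Hence

$$x=-A_I^+d_I+x^*,$$

where $A_I^+$ is the pseudo-inverse of the submatrix $A_I$, and $x^*(t,y,v)$ lies in the null space of $A_I$.

Apply Lemma 4.2 to the coordinates of $x^*$ in a basis of this null space. We obtain a vector $k^*$ of admissible kernels, with values in the null space, which approximates $|h|^2x^*$ in the sense of (4.1). Put

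$$k=-A_I^+D_I+k^*,\qquad s=D+Ak.$$

If the approximation is close enough, then

$$s(t,t)=0,\qquad s_i=0\quad(i\in I),\qquad s_i(t,y)\ge\mu|t-y|^2\quad(i\notin I). \tag{4.5}$$

Next we introduce the additional variables. Choose continuous functions $\Phi_1,\dots,\Phi_N$ such that $1,y_1,\dots,y_q,\Phi_1,\dots,\Phi_N$ are linearly independent on $S$ and span all functions of $y$ occurring in $k$. Write $\zeta=(y,w)$ and $\zeta(y)=(y,\Phi(y))$. Then $k(t,y)=k_t(\zeta(y))$, where $k_t$ is an affine map whose coefficients are Lipschitz continuous in $t$. Define the affine functions

$$l_{i,t}(\zeta)=F_i(t)+F_i'(t)(y-t)-A_ik_t(\zeta),$$

and let $n_i(t)$ be their gradients. By construction

$$l_{i,t}(\zeta(y))=F_i(y)-s_i(t,y). \tag{4.6}$$

For $i\in I$ the right side does not depend on $t$. The points $\zeta(y)$ lie in no hyperplane, so $n_i$ is then constant. For $i\notin I$ the function $n_i$ is Lipschitz continuous. By (4.5) there is consequently an $L>0$ with

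$$s_i(t,y)\ge\frac1{2L}|n_i(t)-n_i(y)|^2\quad\text{for all }i,t,y. \tag{4.7}$$

This is the condition for smooth convex interpolation of Azagra and Mudarra [3] and of Taylor, Hendrickx and Glineur [17]. We give the interpolating function explicitly:

$$\tilde F_i(\zeta)=\min_{\zeta'}\Bigl\{\max_{t\in S}\Bigl[l_{i,t}(\zeta')+\frac{|n_i(t)|^2}{2L}\Bigr]+\frac L2|\zeta-\zeta'|^2\Bigr\}. \tag{4.8}$$

It is the Moreau envelope of a real-valued convex function. It is therefore convex, and its gradient has Lipschitz constant $L$. This proves (1).

Retaining a single $t$ in (4.8) gives $\tilde F_i\ge l_{i,t}$. With $t=y$ we get $\tilde F_i(\zeta(y))\ge F_i(y)$. On the other hand, the choice $\zeta'=\zeta(y)-n_i(y)/L$ gives, by (4.6) and (4.7),

$$\tilde F_i(\zeta(y))\le F_i(y)+\max_t\Bigl[\frac1{2L}|n_i(t)-n_i(y)|^2-s_i(t,y)\Bigr]\le F_i(y).$$

This proves (2), and shows that (4.3) is solvable whenever (2.1) is.

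Finally let $y\in S$ and $u\in C$, and let $w$ be arbitrary. Since $u^TA=0$,

$$u^T\tilde F(y,w)\ge\sum_iu_il_{i,y}(y,w)=u^TF(y).$$

Hence (4.3) implies $(y,b)\in G$. Slater's condition holds for large $b$. This proves (3). ∎

The theorem leads to an exact count. Let $\operatorname{xc}(A)$ be the least number of linear inequalities, in $b$ and additional variables, which describe the cone

$$C^*=\{b\mid Ax\le b\text{ is solvable}\}.$$

This is the extension complexity of [18], and it does not involve $F$.

**Corollary 4.1.** If (2.1) is regular, the least number of constraints, linear ones included, in a differentiable convex formulation of $G$ is $\operatorname{xc}(A)$. It is attained by functions with Lipschitz continuous gradients.

*Proof.* Given a differentiable formulation, fix an interior point $t$. The linear inequalities $T_i(t,b,w)\le0$ of Lemma 2.1 follow from $g_i(t,b,w)\le0$. By (2.5) they imply $b-F(t)\in C^*$. They thus describe a translate of $C^*$, and there are at least $\operatorname{xc}(A)$ of them.

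Conversely, take a smallest description of $C^*$. Passing to its recession cone, we may write it as $\bar A\bar x\le Bb$. It has a strict solution. Indeed, since $C^*$ has interior points, an inequality which always holds with equality is either trivial or can be removed by eliminating a component of $\bar x$.

The set $G$ is described by $\bar A\bar x+BF(y)\le Bb$. This system is regular, because $\bar u\ge0$ and $\bar A^T\bar u=0$ imply $B^T\bar u\in C$. Apply Theorem 4.1 to it. A large multiple of the strict solution gives Slater's condition. ∎

## 5 Infinitely differentiable formulations

In this section the Hessians of the functions $u^TF$, which played no part in Corollary 4.1, decide the number of constraints. We also admit *second-order cone constraints* $|a(z)|-a_0(z)\le0$, with $a$ and $a_0$ affine. Obstructions at a generic point were used for semidefinite formulations by Scheiderer [16]. Here no algebraic structure is assumed.

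**Theorem 5.1.** Let (2.1) be convex after partitioning, with $F$ infinitely differentiable. Consider convex formulations of $G$ in which each constraint is infinitely differentiable or is a second-order cone constraint.

(1) Suppose that there is such a formulation with $r$ non-linear constraints. Then for almost every $t\in S$ there are $r$ positive semidefinite matrices of which every Hessian $(u^TF)''(t)$, $u\in C$, is a non-negative combination.

(2) Let $F$ be quadratic, and let $\nu$ be the least number of positive semidefinite matrices with this property. Then the least possible number of non-linear constraints is $\nu$. It is attained with quadratic constraints.

*Proof.* For an interior point $t$, we make a list of functions $\gamma_j$ from the constraints active at $z(t)$. A second-order cone constraint with $a(z(t))=0$ contributes $a_0$ and the components of $a$. Its subgradients at $z(t)$ are linear combinations of their gradients. Every other active constraint contributes its function $g_i$.

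All listed functions vanish at $z(t)$ and are infinitely differentiable near it. At most $r$ of them are non-affine, and these are convex. Only finitely many lists can occur.

Put $\psi_\alpha(z)=(u^\alpha)^T(F(y)-b)$. By Lemma 2.1, the equations

$$\gamma_j(z)=0\ \ \text{for all }j,\qquad\nabla\psi_\alpha(z)=\sum_j\lambda_j^\alpha\nabla\gamma_j(z)\ \ (\alpha=1,\dots,H) \tag{5.1}$$

have a solution $(z(t),\lambda)$ with $\lambda_j^\alpha\ge0$ for all non-affine $\gamma_j$. We regard (5.1) as a system of scalar equations in $(z,\lambda)$, on the open set where $y$ is interior to $S$ and the listed functions are infinitely differentiable.

Take any subset of these equations. The points at which they hold and have independent gradients form an infinitely differentiable manifold. Over all lists and subsets there are finitely many such manifolds. By Sard's theorem, almost every $t$ is a regular value of the map $(z,\lambda)\mapsto y$ on each of them.

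Fix such a $t$. At $(z(t),\lambda)$ choose a maximal subset of the equations with independent gradients. The tangent space of its manifold at this point is the solution space of the whole linearized system (5.1), and it projects onto $R_q$. Hence there are linear maps $h\mapsto Vh$ and $h\mapsto\dot\lambda(h)$ such that the $y$-part of $Vh$ is $h$ and

$$\nabla\gamma_j^TVh=0,\qquad\psi_\alpha''Vh=\sum_j\lambda_j^\alpha\gamma_j''Vh+\sum_j\dot\lambda_j^\alpha(h)\nabla\gamma_j.$$

Multiplying the second equation by $(Vh)^T$ and using the first, we obtain

$$\bigl((u^\alpha)^TF\bigr)''(t)=\sum_j\lambda_j^\alpha\,V^T\gamma_j''V.$$

Only the non-affine $\gamma_j$ contribute. Their matrices $V^T\gamma_j''V$ are positive semidefinite and do not depend on $\alpha$. This proves (1), and the lower bound in (2).

For the upper bound, write $(u^\alpha)^TF(y)=\sum_{j=1}^\nu\lambda_j^\alpha P_j[y]+a^\alpha(y)$, with $\lambda_j^\alpha\ge0$, $P_j$ positive semidefinite and $a^\alpha$ affine. Then

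$$P_j[y]\le w_j\quad(j=1,\dots,\nu),\qquad\sum_j\lambda_j^\alpha w_j+a^\alpha(y)\le(u^\alpha)^Tb\quad(\alpha=1,\dots,H)$$

describes $G$. Slater's condition holds if first $w$ and then $b$ are taken large. ∎

## 6 Applications

(a) The two counts can be exponentially far apart. Let $S\subset R_2$ be any compact convex set with interior points, and let $0\le\delta<1$. Consider the $2n+1$ rows

$$\begin{aligned}
\sum_{j=1}^n\bigl(2^{j-1}x_j+4^{j-1}y_2^2\bigr)+y_1^2+\delta y_2^2&\le b_0,\\
\pm\bigl(x_{j+1}+2^{j+1}y_2^2\bigr)-x_j&\le b_j^\pm\qquad(j=1,\dots,n-1),\\
\pm2y_1y_2-x_n&\le b_n^\pm .
\end{aligned} \tag{6.1}$$

The first row may be regarded as the objective. The linear part is the folding construction of Ben-Tal and Nemirovski [5], applied to a parabola as by Bogomolov, Fiorini, Maksimenko and Pashkovich [6].

**Theorem 6.1.** The system (6.1) is convex after partitioning, and $H=2^n$.

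(1) If $\delta>0$, then $G$ has a convex formulation by $2n+1$ functions with Lipschitz continuous gradients.

(2) With infinitely differentiable and second-order cone constraints, the least number of non-linear constraints in a convex formulation is $2^n$.

(3) If $\delta=0$, every differentiable convex formulation has at least $2^n$ non-linear constraints.

*Proof.* Denote the multipliers of the rows by $u_0$ and $u_j^\pm$, and put $\tau_0=0$, $\tau_j=u_j^+-u_j^-$. The equations $A^Tu=0$ read

$$u_j^++u_j^-=2^{j-1}u_0+\tau_{j-1}\qquad(j=1,\dots,n).$$

If $u\in C$ and $u_0=0$, then $u=0$. For $u_0=1$ the cone $C$ is given by $|\tau_j|\le2^{j-1}+\tau_{j-1}$. By induction $|\tau_j|\le2^j-1$, so all these bounds are positive. The vertices of this section are therefore the $2^n$ points with

$$\tau_j=\pm(2^{j-1}+\tau_{j-1})\qquad(j=1,\dots,n).$$

On them $\tau=\tau_n$ runs through the odd integers between $-2^n$ and $2^n$. At a vertex $\tau_j^2-\tau_{j-1}^2=4^{j-1}+2^j\tau_{j-1}$, and summation gives

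$$u^TF(y)=(y_1+\tau y_2)^2+\delta y_2^2. \tag{6.2}$$

Thus the system is convex after partitioning, and regular if $\delta>0$. Item (1) follows from Theorem 4.1.

For (2) we apply Theorem 5.1. Clearly $\nu\le2^n$. Suppose that all forms (6.2) are non-negative combinations of positive semidefinite forms $P_j$. The form (6.2) has the value $\delta$ at $h_\tau=(-\tau,1)$ and the value 1 at $e=(1,0)$. Hence some $P_j$ satisfies

$$P_j[e]>0,\qquad P_j[h_\tau]\le\delta P_j[e].$$

If the same $P_j$ serves for $\tau$ and $\tau'$, apply the triangle inequality for the seminorm $P_j[\cdot]^{1/2}$ to $h_\tau-h_{\tau'}=(\tau'-\tau)e$. This gives $|\tau-\tau'|\le2\sqrt\delta<2$, so $\tau=\tau'$. Hence $\nu=2^n$.

For (3), call the lines $y_1+\tau y_2=\text{const}$ the $\tau$-lines. Choose a disc $B$ in the interior of $S$ so small that any two lines with different $\tau$ which meet $B$ intersect in $S$. For $t\in B$, Lemma 2.1 with $z=z(y)$ gives

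$$(y_1+\tau y_2-t_1-\tau t_2)^2=-\sum_i\lambda_i(\tau,t)\,T_{i,t}(z(y))\qquad(y\in S), \tag{6.3}$$

where $T_{i,t}$ is the tangent function of $g_i$ at $z(t)$. Here $T_{i,t}(z(y))\le g_i(z(y))\le0$.

Say that $(\tau,t)$ *uses* $i$ if $\lambda_i(\tau,t)>0$. In that case $T_{i,t}(z(y))=g_i(z(y))=0$ for all $y\in S$ on the $\tau$-line through $t$. By differentiability, $T_{i,t}$ is then also the tangent function at $z(y)$. So if $(\tau,t)$ and $(\tau',t')$ both use $i$ and $\tau\ne\tau'$, the intersection of their lines shows that $T_{i,t}=T_{i,t'}$. It follows that a constraint used with two different values of $\tau$ has the same tangent function for all pairs which use it. This is trivially true of linear constraints as well.

Suppose that there are fewer than $2^n$ non-linear constraints. Then there is a $\tau$ such that none of them is used with this $\tau$ alone. Among the infinitely many $\tau$-lines meeting $B$, we find two, through points $t$ and $t'$, for which $(\tau,t)$ and $(\tau,t')$ use the same constraints. Their tangent functions agree. Hence the two right sides of (6.3) have the same zeros, whereas the left sides do not. This contradiction proves (3). ∎

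(b) The roughness of $\Phi$ in Theorem 4.1 cannot be avoided. Suppose that, in a differentiable formulation of a quadratic system, $w(y)$ has a second-order Taylor expansion at one interior point $t$. For each active constraint, $-T_i(z(y))$ is non-negative and vanishes at $t$, so its quadratic part is positive semidefinite. By (2.5) there are then at least $\nu$ constraints. In (4.3) we may take $x=0$ and $w=\Phi(y)$ when $b=F(y)$. Hence, for (6.1) with $\delta>0$ and $n\ge3$, the map $\Phi$ is twice differentiable at no interior point of $S$.

(c) A quadratic system which is convex after partitioning always has a small semidefinite formulation. Write $F_i(y)=\operatorname{tr}(Q_iyy^T)+a_i(y)$ with $a_i$ affine. Replace $yy^T$ by a matrix variable $Y$, and require $Y-yy^T$ to be positive semidefinite. Since $\sum u_iQ_i$ is positive semidefinite for $u\in C$, the set $G$ is unchanged.

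For (6.1) this gives one matrix inequality of order three and $2n+1$ linear inequalities. By Theorem 6.1 the same set needs exactly $2^n$ second-order cones, whatever their dimensions. Slater's condition is no restriction here, since a cone constraint which is never strict is confined to a halfline and can be replaced by linear constraints. Letting $n$ increase, we recover the theorem of Fawzi [7].

Two points are not settled. We have no useful estimate of the number $N$ of additional variables in Theorem 4.1, which therefore describes the structure of the problem and is not proposed as a method of computation. We also do not know whether that theorem remains true for functions with $k$ continuous derivatives, $2\le k<\infty$.
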